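# Minimax Risk Bounds under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Li, Yi and Liu (2024) obtain dimension-free excess risk bounds of order $\log^2(n)/n^2$ for smooth losses with low noise. They assume that the population risk and every empirical risk satisfy the Polyak–Łojasiewicz (PL) condition. We determine the best possible bound when only the population risk is PL. Consider nonnegative smooth losses with condition number $\kappa$, optimal risk at most $\nu$ and initial gap at most $\Delta$. Up to absolute constants, the number of examples needed for excess risk $\varepsilon$ with probability $1-\delta$ is
$$\kappa\Big(1+\frac{\nu}{\varepsilon}\Big)\log\frac1\delta+\kappa^{3/2}\Big(\sqrt{\frac{\nu}{\varepsilon}}+\log\frac{\Delta}{\varepsilon}\Big).$$
The lower bound holds for every learner, even one that sees the sampled loss functions in full and has unlimited computation. A one-pass algorithm attains it without Lipschitz or tail assumptions.

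## 1 Introduction

Curvature of the risk gives learning rates faster than $1/\sqrt n$, and smoothness with low noise gives rates faster than $1/n$. Zhang et al. [1] and Xu and Zeevi [2] proved bounds of order $1/n^2$ by uniform convergence, with a sample size that grows with the dimension. Zhu et al. [3], building on Klochkov and Zhivotovskiy [4], removed the dimension by using the stability of gradients.

To verify stability for concrete algorithms, [3] assumes that every empirical risk is PL. Its bounds also require $n\gtrsim\kappa^2\log(1/\delta)$, which the authors interpret as a sample size sufficient to enter the classical asymptotic regime. These upper bounds do not tell us which of their features come from the analysis and which from the learning problem. We therefore ask:

*What is the best dimension-free, high probability excess risk that any learner can achieve for smooth losses with a PL population risk?*

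We answer this question in all parameters. No learner can substantially reduce the initial gap until $n\gtrsim\kappa^{3/2}+\kappa\log(1/\delta)$. Beyond that threshold, the minimax excess risk, capped at $\Delta$, is of order
$$\frac{\kappa\nu\log(1/\delta)}{n}+\frac{\kappa^3\nu}{n^2}+\Delta\, e^{-\Theta(n/\kappa^{3/2})}.\tag{1}$$

The main difficulty is the lower bound. Lower bounds in optimization usually count gradient queries, but a learner may examine each example everywhere and as often as it likes. We construct a risk whose minimizer lies at the end of many long paths, and in which each example can help with only one step of any path.

Our contributions are as follows; Table 1 compares them with earlier results.

- We prove that all three terms of (1) are unavoidable. To our knowledge, this is the first lower bound showing that the PL condition is statistically harder than strong convexity by a polynomial factor in $\kappa$.
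- We give a one-pass algorithm that attains (1). The confidence level does not enter the second or third term.
- We show that when only the population risk is smooth, stochastic gradient descent (SGD) has the optimal leading term among all learners.

**Table 1.** Excess risk for nonnegative smooth losses with a PL population risk. Here $\ell=\log(1/\delta)$, ERM is empirical risk minimization, and (P)GD is (projected) gradient descent.

| Reference | Learner | Further assumptions | Sample size | Bound |
|---|---|---|---|---|
| [2] | ERM, GD | tail conditions, low noise | $\kappa^2d$ | $\tilde O(1/n^2)$ |
| [3] | ERM, PGD, SGD | $M$-Lipschitz, empirical PL | $\kappa^2\ell$ | $O\big(\frac{\kappa\nu\ell}{n}+\frac{M^2\kappa^2\ell^2\log^2n}{\mu n^2}\big)$ for ERM |
| [5] | ERM | empirical PL, low noise | see [5] | $O(1/n^2)$ for fixed $\delta$ |
| This work | one pass | none | $\kappa^{3/2}+\kappa\ell$ | upper bound (1) |
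| This work | every learner | none | any | lower bound (1) |

**Notations.** The sample $z_1,\dots,z_n$ is i.i.d., and the loss is $f(\cdot;z):\mathbb R^d\to\mathbb R$. We write $F(w)=\mathbb Ef(w;z)$, $F^*=\inf F$ and $V(w)=F(w)-F^*$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

**Risk bounds.** Bounds that improve with the optimal risk of a smooth loss go back to Srebro et al. [6]. Nguyen-Cung and Nguyen [5] recently removed the factor $\log n$ from the stability bounds of [3, 4]. Their $1/n^2$ guarantees for ERM again use an empirical PL condition. Under interpolation and PL, the known guarantee for SGD is $O(\kappa^2\log(\Delta/\varepsilon))$ steps [7]. Liu et al. [8] improve this under an additional geometric assumption.

**Lower bounds.** The chain constructions of Carmon et al. [9] and Arjevani et al. [10] bound the number of local oracle queries in nonconvex optimization. Under PL, Yue et al. [11] prove a deterministic bound $\Omega(\kappa\log(\Delta/\varepsilon))$. Masiha et al. [12] prove a stochastic bound $\Omega(\gamma\sigma^2/(\mu^2\varepsilon))$. Chen et al. [13] allow samples to be reused, but still charge for each query. None of these results bounds the number of examples. Foster et al. [14] showed, for convex problems, that sample complexity can be far smaller than query complexity.

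Our construction borrows the chain and its rarely revealed links from [9, 10], and geometrically shrinking links from [11]. The use of many coordinates that look correct on the sample comes from [15, 16]. The new ingredient is the mechanism that makes reuse of an example worthless while preserving smoothness, nonnegativity and the PL inequality.

**Algorithms.** We use the recursive gradient estimator of SARAH [17] and the normalized steps of SPIDER [18]. At constant confidence, our upper bound is what one would expect from restarting such methods [19, 20]. The new part is the dependence on $\delta$, for which we adapt the backtracking idea of Feige et al. [21].

## 3 Sample Complexity and Excess Risk

**Definition 1.** Let $\gamma\ge\mu>0$, $\nu\ge0$, $\Delta>0$ and $\kappa=\gamma/\mu$. A learning problem, in any dimension, belongs to $\mathcal P(\gamma,\mu,\nu,\Delta)$ if:

- every loss is nonnegative and $\gamma$-smooth, meaning that its gradient is $\gamma$-Lipschitz;
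- $F$ is $\mu$-PL, meaning that $2\mu V(w)\le\|\nabla F(w)\|^2$ for all $w$;
- $F^*\le\nu$ and $V(0)\le\Delta$.

**Definition 2.** A learner is any possibly randomized map from the $n$ functions $f(\cdot;z_1),\dots,f(\cdot;z_n)$ to a point $\hat w$. It may know all parameters. We let $n^*(\varepsilon,\delta)$ be the least $n$ for which some learner satisfies $\Pr(V(\hat w)>\varepsilon)\le\delta$ on every problem in $\mathcal P(\gamma,\mu,\nu,\Delta)$.

This is the usual statistical model, with each example identified with its loss function. Put
$$\mathcal N(\varepsilon,\delta)=\kappa\Big(1+\frac\nu\varepsilon\Big)\log\frac1\delta+\kappa^{3/2}\Big(\sqrt{\frac\nu\varepsilon}+\log\frac{2\Delta}{\varepsilon}\Big).$$

### 3.1 A Lower Bound for All Learners

**Theorem 1.** If $\kappa\ge C$, $0<\varepsilon\le c\Delta$ and $0<\delta\le1/8$, then $n^*(\varepsilon,\delta)\ge c\,\mathcal N(\varepsilon,\delta)$.

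The theorem includes exact interpolation, $\nu=0$. The terms containing $\kappa^{3/2}$ follow by rescaling one family of problems.

**Proposition 1.** Let $T,K,n\ge1$ and $q\ge2$ be integers, and let $0\le W\le7K$. There is a finite family of distributions over functions $f$ on a Euclidean space, with means $F$, such that:

**(a)** Every $f$ is $C(K+q/K)$-smooth and satisfies $f\ge-12(7K-W)$. Moreover, $F$ is $CK$-smooth and $\|\nabla f-\nabla F\|\le C(K+\sqrt{T+q})$ everywhere.

**(b)** We have $\min F=0$, $F(0)\le C(T+W)$, and $F\le C(T+W)\|\nabla F\|^2$ everywhere.

**(c)** For every learner using $n$ examples, there is a member of the family on which $F(\hat w)\ge cTe^{-2n/(qT)}$ with probability at least $1/2$.

**Remark 1.** We sketch the construction. Sites are pairs $(t,u)$, where $t$ is a layer and $u$ is a long string over $q$ symbols. Each site has a secret label, and a point of small risk must identify most labels.

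An example carries a position $i$ and a symbol $a$. It relates the label at $(t-1,v)$ to the label at $(t,v^\circ)$, where $v^\circ$ is $v$ with position $i$ overwritten by $a$. It does so only when this changes $v$. Each such step therefore adds one to the number of training pairs $(i,a)$ that the string matches. A typical string matches $n/q$ pairs, so deeper labels remain undetermined, however the sample is processed.

The population contains all these relations at once, and their symmetry yields the PL inequality.

### 3.2 A Matching High Probability Upper Bound

Fix a sufficiently small absolute constant $c_0$. For a scale $U>0$, define
$$\alpha=\sqrt{\mu U},\qquad R=\frac{200\alpha}{\mu},\qquad b=b(U)=\Big\lceil\frac{\kappa(2+\nu/U)}{c_0^2}\Big\rceil,$$
$$\zeta=\sqrt{\frac{\gamma(\nu+2U)}b},\qquad J(U)=\Big\lceil24+200\sqrt{\frac{\kappa U}{\nu+2U}}\Big\rceil.$$

For an integer $J\ge J(U)$, the procedure $\mathrm{Round}(w,U,J)$ runs $J$ epochs with step length $\eta=R/(bJ)$, followed by a test. All examples are fresh.

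1. **Start of an epoch.** Let $v$ be the mean of $b$ sample gradients at the current point, each projected onto the ball of radius $b\zeta$.
2. **Steps of an epoch.** Repeat $b$ times: set $w'=w-\eta v/\|v\|$ (or $w'=w$ if $v=0$), draw $z$, add $\nabla f(w';z)-\nabla f(w;z)$ to $v$, and set $w=w'$.
3. **Test.** Repeat $J$ times: choose uniformly one of the $bJ$ points from which a step was taken, and average $b$ sample gradients there. Vote yes if the average has norm at most $\alpha/4$.

The round returns its last iterate, and *accepts* if more than half of the votes are yes. It uses $3bJ$ examples.

The full algorithm arranges rounds in levels. Let $m=\lceil\log_2(\Delta/\varepsilon)\rceil$.

- For $0\le k\le m$, put $U_k=2^{m-k}\varepsilon$ and $J_k=J(U_k)$.
- For $k>m$, put $U_k=\varepsilon$ and $J_k=2J_{k-1}$.

A round at level $k$ costs $n_k=3b(U_k)J_k$ examples. Define
$$Q=\sum_{k=0}^mn_k+12\,b(\varepsilon)\log\frac{40}\delta,\qquad k^*=\min\{k:n_k\ge Q\}.$$

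Keep a stack $w^{(0)},\dots,w^{(k)}$, initially containing only $w^{(0)}=0$. Repeatedly run $\mathrm{Round}(w^{(k)},U_k,J_k)$. If it accepts, push its output. If it rejects, pop the stack unless $k=0$. Stop at the first acceptance at level $k^*$ and return that round's output. Abort, returning $0$, if the next round would bring the total cost above $20Q$.

**Theorem 2.** Let $0<\varepsilon\le\Delta$ and $0<\delta\le1/2$. The algorithm uses at most $C\,\mathcal N(\varepsilon,\delta)$ examples and at most two gradients of each. On every problem in $\mathcal P(\gamma,\mu,\nu,\Delta)$, its output satisfies $V(\hat w)\le\varepsilon$ with probability at least $1-\delta$.

### 3.3 Minimax Excess Risk Bounds

Let $\varepsilon_n(\delta)=\inf\{\varepsilon:n^*(\varepsilon,\delta)\le n\}$, and write
$$\mathcal R_n(a)=\min\Big\{\Delta,\ \frac{\kappa\nu\log(1/\delta)}n+\frac{\kappa^3\nu}{n^2}+\Delta e^{-an/\kappa^{3/2}}\Big\}.$$

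**Theorem 3.** Let $\kappa\ge C$, $\delta\le1/8$ and $n_{\rm crit}=\kappa^{3/2}+\kappa\log(1/\delta)$. Then:

- $\varepsilon_n(\delta)\ge c\,\mathcal R_n(C)$ for every $n\ge1$;
- $\varepsilon_n(\delta)\le C\,\mathcal R_n(c)$ for $n\ge Cn_{\rm crit}$;
- $\varepsilon_n(\delta)\ge c\Delta$ for $n\le cn_{\rm crit}$.

**Remark 2.** Fix $\delta$ and take $\Delta\asymp\nu$. The minimax risk has three regimes:
$$\varepsilon_n\asymp\begin{cases}\nu,&n\lesssim\kappa^{3/2},\\ \kappa^3\nu/n^2,&\kappa^{3/2}\lesssim n\lesssim\kappa^2,\\ \kappa\nu/n,&n\gtrsim\kappa^2.\end{cases}$$
Thus $\kappa^2$, the sufficient sample size in [3], is exactly where the classical rate takes over under population PL. For convex losses with a strongly convex risk, this happens at order $\kappa$, up to logarithms [22].

Theorem 3 also settles the role of low noise. For fixed $\kappa,\Delta,\delta$, a worst-case rate $O(1/n^2)$ is possible if and only if $\nu=O(1/n)$, and it needs no factor $\log n$.

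## 4 Application

### 4.1 Empirical Risk Minimizer

Theorem 1 applies to ERM with any regularizer or tie-breaking rule, to gradient descent with any stopping rule, and to multi-pass SGD. None of them improves on one pass by more than a constant factor in worst-case sample complexity.

Our lower bounds do not apply to the smaller class in which every empirical risk is PL. The construction does show that the guarantees for ERM in [3, 5] need some assumption beyond Definition 1.

**Corollary 1.** Let $\kappa\ge C$. For every $n$, there is a problem in $\mathcal P(\gamma,\mu,0,\Delta)$ on which, for every sample of size $n$, some point has zero empirical risk and excess risk at least $c\Delta$.

### 4.2 Stochastic Gradient Descent

The standard analysis of SGD assumes smoothness of $F$ only, together with gradient variance at most $\sigma^2$. A step of size $1/\gamma$ with batch size $b$ gives
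$$\mathbb EV(w')\le(1-1/\kappa)V(w)+\frac{\sigma^2}{2\gamma b}.$$
Geometrically growing batches therefore reach expected error $\varepsilon$ with $O(\gamma\sigma^2/(\mu^2\varepsilon)+\kappa\log(\Delta/\varepsilon))$ examples. The first term is known to be optimal for first-order methods [12]. It is in fact optimal for all learners.

**Theorem 4.** Let $\kappa\ge C$ and $0<\varepsilon\le c\min\{\Delta,\sigma^2/\gamma\}$. Consider the problems for which $F$ is $\gamma$-smooth and $\mu$-PL, $V(0)\le\Delta$, and $\|\nabla f-\nabla F\|\le\sigma$ everywhere. A learner that achieves $V(\hat w)\le\varepsilon$ with probability $7/8$ on all of them needs at least $c\gamma\sigma^2/(\mu^2\varepsilon)$ examples.

## 5 Conclusion

We have determined, up to absolute constants, the dimension-free sample complexity of learning nonnegative smooth losses with a PL population risk. The answer contains an unavoidable $1/n^2$ term, and learning starts at $\kappa^{3/2}$ examples. Our hard problems have dimension exponential in a polynomial of $n$, and our algorithm knows the class parameters. We leave open the minimax rate in polynomial dimension and the cost of adapting to unknown parameters.

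## A Additional Lemmata

A nonnegative $\gamma$-smooth function satisfies $\|\nabla f\|^2\le2\gamma f$, as one sees by evaluating it at $w-\nabla f(w)/\gamma$. Hence, under Definition 1,
$$\mathbb E\|\nabla f(w;z)\|^2\le2\gamma F(w),\qquad\sqrt F\text{ is }\sqrt{\gamma/2}\text{-Lipschitz}.\tag{2}$$
We also use the standard fact that a $C^1$ function is $\gamma$-smooth if $|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\gamma\|h\|^2/2$ for all $x,h$.

**Lemma 1** (Bernstein form of [23, Theorem 3.4]). Let $\xi_i$ be martingale differences in a Hilbert space. Suppose that $\|\xi_i\|\le M$ and $\sum_i\mathbb E[\|\xi_i\|^2\mid\text{past}]\le v$ almost surely. Then
$$\Pr\Big(\max_k\Big\|\sum_{i\le k}\xi_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2Ms/3}\Big).$$

**Lemma 2** (Bretagnolle–Huber; see [24, Chapter 2]). For probability measures $P_0,P_1$ and any event $E$, we have $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$.

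## B Proof of Proposition 1

### B.1 The Construction

**The space.** Put
$$H=\lceil2n/q\rceil+T,\qquad N=8n^2,\qquad\Omega=(\mathbb Z/q\mathbb Z)^N,\qquad\omega_t=e^{-t/T},\qquad\Lambda=\mathbb F_2^{\,nr+2}.$$
The integer $r$ is chosen in Section B.4. Elements of $\Lambda$ are *labels*, and we fix an order on them. Averages over $\Omega$ are uniform.

The parameter is an array $x=(x_t(u,\lambda))$ indexed by $[H]\times\Omega\times\Lambda$, with norm
$$\|x\|^2=\sum_{t=1}^H\omega_t\,\mathbb E_u\sum_\lambda x_t(u,\lambda)^2.$$
Arrays indexed by $[H]\times\Omega$ have the analogous norm. All gradients refer to these inner products, which become the standard ones after rescaling coordinates.

**Scalar functions.** Let $\beta(s)$ equal $1$ for $s\le1$, $\cos(\pi(s-1)/2)$ on $[1,2]$, and $0$ for $s\ge2$. With $\varrho(s)=\min\{1,(7-|s|)_+\}$, define
$$\varphi=1-\beta^2,\qquad\chi(s)=\int_s^\infty\beta\varrho,\qquad\psi(s)=W-\int_0^s\varrho(s'/K)\,ds',\qquad g(s)=-\int_0^s(\min\{s',4-s'\})_+\,ds'.$$
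These four functions are $C^1$ and piecewise $C^2$. The functions $\chi,g$ and their first two derivatives are bounded by absolute constants. Direct calculation gives:

- **(S1)** $\varphi'=\pi\sqrt{\varphi(1-\varphi)}\le\pi\beta$ and $|\varphi''|\le\pi^2/2$.
- **(S2)** $0\le\chi\le9\beta^2$ and $\chi',\psi'\in[-1,0]$. On $[-6,2]$, $\chi'=-\beta$ and $\psi'=-1$.
- **(S3)** $|\psi(s)-W|\le\min\{|s|,7K\}$ and $|\psi''|\le1/K$.
- **(S4)** $-\min\{4,s^2/2\}\le g(s)\le0$. On $[0,2]$, $g(s)=-s^2/2$, and outside $[0,4]$, $g'=0$. For $s\ge2$, we have $s+g'(s)\ge s-2$ and $s^2/2+g(s)\le(s-2)^2$.

For the bound on $\chi$ on $[1,2]$, use $\chi(s)\le(2-s)\beta(s)\le\beta(s)^2$.

**The family.** A member of the family is an assignment of a *true label* $\theta_t(u)\in\Lambda$ to every site $(t,u)\in[H]\times\Omega$. We set $\theta_0\equiv0$.

A loss is generated from a *seed* with independent uniform components: positions $i,j\in[N]$, a symbol $a$, a nonzero symbol $a'$, and a linear map $L:\Lambda\to\mathbb F_2^r$. For $v\in\Omega$, let $v^\circ$ be $v$ with position $i$ overwritten by $a$. Let $v^+$ be $v$ with $a'$ added at position $j$.

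A label $\lambda$ is *admissible* at $(t,v)$ if $L\lambda=L\theta_t(v)$. Given $x$, let each admissible label *fire* independently with probability $\varphi(x_t(v,\lambda))$. For fixed $v$, let $A_t$ be the least label that fires at $(t,v)$, or $\bot$ if none does. Put $A_0=0$. Let $\tau$ be the least $t\in[H]$ with $A_t=\bot$, or $\infty$ if there is none.

With $D=342$, define
$$G_t=\begin{cases}D,&A_t=\bot,\\ g\big(x_t(v,A_t)\big)+6\chi\big(x_t(v^+,\,A_t+\theta_t(v^+)-\theta_t(v))\big),&A_t\ne\bot,\end{cases}$$
$$G^\circ=\frac{6q}{q-1}\,\mathbf 1\{v_i\ne a,\ \tau<\infty\}\ \omega_\tau\,\psi\big(x_\tau(v^\circ,\,A_{\tau-1}+\theta_\tau(v^\circ)-\theta_{\tau-1}(v))\big).$$
The loss is
$$f(x)=\frac12\|x\|^2+\mathbb E_v\,\mathbb E_{\rm fire}\Big[\sum_{t=1}^H\omega_tG_t+G^\circ\Big].\tag{3}$$
The firing is averaged out, so $f$ is a deterministic function of $x$ once $\theta$ and the seed are fixed.

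### B.2 Proof of Part (a)

Here $|\cdot|$ denotes the unweighted Euclidean norm. Along any line, our functions are $C^1$ and piecewise $C^2$ with finitely many pieces. It therefore suffices to bound second derivatives away from the breakpoints.

**Lemma 3.** Let $\xi_k$ be finitely many independent Bernoulli variables with means $\varphi(x_k)$. For each outcome $\xi$, let $\Phi_\xi(x')$ be bounded in absolute value by $B_0$, $B_1$-Lipschitz and $B_2$-smooth. In direction $(h,h')$, the first and second derivatives of $\mathbb E\Phi_\xi(x')$ are bounded in absolute value by
$$\pi B_0|h|+B_1|h'|\qquad\text{and}\qquad3\pi^2B_0|h|^2+2\pi B_1|h||h'|+B_2|h'|^2.$$

*Proof.* Write $\varphi_k=\varphi(x_k)$. Put $s_k=\varphi'(x_k)(\xi_k-\varphi_k)/(\varphi_k(1-\varphi_k))$, or $s_k=0$ if $\varphi_k\in\{0,1\}$. These variables are independent and centered, and $\mathbb Es_k^2\le\pi^2$ by (S1).

Differentiating in $x$ inserts the factor $\sum_kh_ks_k$ into the expectation. This factor has $L_2$ norm at most $\pi|h|$, which gives the first bound and the mixed term in the second.

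The second derivative in $x$ alone is
$$\mathbb E\Big[\Phi_\xi\sum_{k\ne l}h_kh_ls_ks_l\Big]+\sum_kh_k^2\varphi''(x_k)\,\mathbb E\big[\Phi_{\xi:\,\xi_k=1}-\Phi_{\xi:\,\xi_k=0}\big].$$
The products $s_ks_l$ are orthogonal for distinct unordered pairs. So the two terms are at most $\sqrt2\pi^2B_0|h|^2$ and $\pi^2B_0|h|^2$ in absolute value. ∎

The bounds do not depend on the number of variables. They also apply when $x$ and $x'$ share coordinates, by restriction to a subspace.

**The terms $G_t$.** Fix a direction $h$, and let $h_t(v)\in\mathbb R^\Lambda$ be its block at $(t,v)$. Lemma 3 bounds the second derivative of $\mathbb E_{\rm fire}G_t$ by $C(|h_t(v)|^2+|h_t(v^+)|^2)$. The map $v\mapsto v^+$ is a bijection, so these terms contribute at most $C\|h\|^2$ in total. Since $\sum_t\omega_t\le T$, their first derivatives contribute at most $C\sqrt T\|h\|$.

**The term $G^\circ$.** Split it according to the events $kT<\tau\le(k+1)T$, for $k\ge0$. The $k$th piece involves only layers $t\le(k+1)T$. Lemma 3 applies to it with
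$$(B_0,B_1,B_2)=Ce^{-k}(K,1,1/K).$$
Put $|h|_{k,v}^2=\sum_{t\le(k+1)T}|h_t(v)|^2$ and $|h|_v^2=\sum_t\omega_t|h_t(v)|^2$. Then $\sum_ke^{-k}|h|_{k,v}^2\le C|h|_v^2$. Summing the pieces bounds the first and second derivatives of $\mathbb E_{\rm fire}G^\circ$ by
$$C\big(K|h|_v+|h|_{v^\circ}\big)\qquad\text{and}\qquad C\big(K|h|_v^2+|h|_{v^\circ}^2/K\big).$$

For a fixed seed, $v\mapsto v^\circ$ is $q$-to-one, so $\mathbb E_v|h|_{v^\circ}^2\le q\|h\|^2$. Thus $f$ is $C(K+q/K)$-smooth, and $f-\frac12\|\cdot\|^2$ is $C(K+\sqrt{T+q})$-Lipschitz. The latter gives the bound on $\nabla f-\nabla F$. After averaging over the seed, $v^\circ$ is uniform, so $F$ is $CK$-smooth.

**The lower bound on $f$.** By (S2) and (S4), $\frac12\sum_\lambda x_t(v,\lambda)^2+G_t\ge0$. By (S3), $G^\circ\ge-12(7K-W)$. This proves (a).

### B.3 The Risk When Only True Labels Are Admissible

Write $x=(X,x^\perp)$, where $X_t(u)=x_t(u,\theta_t(u))$ and $x^\perp$ collects the other coordinates. Put
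$$y_t=\varphi(X_t),\qquad Y_t=\prod_{1\le s<t}y_s,\qquad p_t=Y_t(1-y_t).$$
Let $P$ be the Markov operator on $\Omega$ that changes a uniform position to a uniform different symbol. It is symmetric and is a contraction in $L_2$.

Suppose for now that only true labels are admissible. Then $\Pr(\tau=t)=p_t(v)$ and $\Pr(\tau\ge t)=Y_t(v)$. Averaging (3) over the seed gives $F_0(X)+\frac12\|x^\perp\|^2$, where
$$F_0(X)=\sum_t\omega_t\,\mathbb E\Big[\frac{X_t^2}2+y_tg(X_t)+D(1-y_t)+6y_tP\chi(X_t)+6p_tP\psi(X_t)\Big].$$
Define
$$S=\sum_t\omega_t\,\mathbb Ep_t,\qquad Z=\sum_t\omega_t\,\mathbb E(1-y_t),\qquad o_t=|X_t|\,\mathbf 1\{|X_t|>24\}.$$
We have $p_t\le1-y_t\le\sum_{s\le t}p_s$ and $\sum_{t\ge s}\omega_t\le(T+1)\omega_s$. Hence
$$\|Pp\|^2\le S\le Z\le(T+1)S.\tag{4}$$

**Lemma 4.** $Z\le F_0\le C(T+W)\|\nabla F_0\|^2$.

*Proof.* **Step 1: the lower bound.** By (S4), $X_t^2/2+y_tg(X_t)\ge o_t^2/4$. By (S3) and (4),
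$$\big|\langle p,P\psi(X)\rangle-WS\big|\le24S+\|o\|\sqrt S.\tag{5}$$
Therefore
$$F_0\ge\tfrac14\|o\|^2+DZ-144S-6\|o\|\sqrt S\ge(D-180)Z\ge Z.$$

**Step 2: the gradient.** By symmetry of $P$,
$$(\nabla F_0)_t=X_t+y_tg'(X_t)+6\chi'(X_t)Py_t+6\psi'(X_t)Pp_t+\varphi'(X_t)\Gamma_t,\tag{6}$$
where
$$\Gamma_t=g(X_t)-D+6P\chi(X_t)+\frac6{\omega_t}\sum_{s\ge t}\omega_s\frac{\partial p_s}{\partial y_t}P\psi(X_s).$$

Here $\partial p_t/\partial y_t=-Y_t$. The derivatives with $s>t$ are nonnegative and sum to at most $Y_t\le1$. Since $\omega_s$ decreases, the constant part $W$ of $\psi$ contributes a nonpositive amount to $\Gamma_t$.

Let $m(u)^2=\sum_s\omega_s(Po_s(u))^2$. Then $\mathbb Em^2\le\|o\|^2$, and $\omega_sPo_s\le\sqrt{\omega_t}\,m$ for $s\ge t$. Using $|\psi(X_s)-W|\le24+o_s$, we obtain
$$\Gamma_t\le-D+54+288+\frac{12m}{\sqrt{\omega_t}}=\frac{12m}{\sqrt{\omega_t}}.\tag{7}$$

Where $|X_t|>24$, formula (6) gives $|(\nabla F_0)_t|\ge|X_t|-12\ge|X_t|/2$. Where $X_t\ge2$, it gives $X_t-2\le|(\nabla F_0)_t|+6Pp_t$. Thus
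$$\|o\|\le2\|\nabla F_0\|,\qquad\|(X-2)_+\|\le\|\nabla F_0\|+6\sqrt S.\tag{8}$$

Where $X_t<2$, we claim that
$$-(\nabla F_0)_t\ge\beta(X_t)\Big(6PY_t-2-\frac{12\pi m}{\sqrt{\omega_t}}\Big).\tag{9}$$
At such sites, $X_t+y_tg'(X_t)=\beta(X_t)^2X_t$. If $X_t\ge-6$, the claim follows from (S1), (S2), (7) and $Y_t\le y_t+p_t$. If $X_t<-6$, the left side is at least $6$, which suffices.

**Step 3: the gradient controls $S$.** Draw $u$ uniformly and $u'$ from $P(u,\cdot)$. Given these, draw $\tau,\tau'$ independently with laws $p(u),p(u')$, putting the remaining mass at $\infty$. Set $\omega_\infty=0$. The pair $(\tau,\tau')$ is exchangeable, so
$$\sum_t\omega_t\,\mathbb E[p_tPY_t]=\mathbb E\big[\omega_\tau\mathbf 1\{\tau'\ge\tau\}\big]\ge\tfrac12\,\mathbb E\,\omega_{\min(\tau,\tau')}\ge S/2.$$

Take the test vector $h_t=\beta(X_t)Y_t\ge0$. It vanishes where $X_t\ge2$, and it satisfies $h_t\beta(X_t)=p_t$ and $\|h\|^2\le S$. By (9), Cauchy–Schwarz and $\sum_tp_t\le1$,
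$$\sqrt S\,\|\nabla F_0\|\ge\langle-\nabla F_0,h\rangle\ge3S-2S-12\pi\|o\|\sqrt S.$$
Together with (8), this gives
$$S+\|o\|^2+\|(X-2)_+\|^2\le C\|\nabla F_0\|^2.\tag{10}$$

**Step 4: the upper bound.** By (S4),
$$X_t^2/2+y_tg(X_t)\le288(1-y_t)+o_t^2/2+(X_t-2)_+^2.$$
Also $\chi(X_t)\le9(1-y_t)$. With (5), these yield
$$F_0\le C\big(Z+(W+1)S+\|o\|^2+\|(X-2)_+\|^2\big).$$
Now apply (4) and (10). ∎

### B.4 Proof of Part (b)

Write the actual risk as $F(x)=F_0(X)+\frac12\|x^\perp\|^2+E(x)$.

By Section B.2, the second term of (3) and its gradient are bounded by a number $B$ that does not depend on $r$. The same bound holds when only true labels are admissible.

The two versions of (3) agree in a neighborhood of $x$ unless some wrong label with $x_t(u,\lambda)\ge1$ is admissible. There are at most $|\Omega|\,\|x^\perp\|^2/\omega_H$ such coordinates, and each is admissible with probability $2^{-r}$. Put $\upsilon^2=2^{-r}|\Omega|/\omega_H$. The exceptional event then has probability at most
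$$\min\{1,\upsilon^2\|x^\perp\|^2\}\le\upsilon\|x^\perp\|.$$

Choose $r$ so large that $\upsilon\le\min\{1,1/(8B)\}$. Then $|E(x)|\le\frac14\|x^\perp\|^2$ and $\|\nabla E(x)\|\le\frac14\|x^\perp\|$. Consequently,
$$Z+\tfrac14\|x^\perp\|^2\le F\le F_0+\|x^\perp\|^2,\qquad\|\nabla F\|^2\ge\tfrac9{16}\big(\|\nabla F_0\|^2+\|x^\perp\|^2\big).\tag{11}$$

Lemma 4 now gives $0\le F\le C(T+W)\|\nabla F\|^2$. We have $F=0$ at $X\equiv2$, $x^\perp=0$, and $F(0)\le DT+6W$. This proves (b).

### B.5 Proof of Part (c)

Choose $\theta$ uniformly, independently of the $n$ seeds. With probability at least $1-2n^2/N=3/4$, the $2n$ positions $i_1,j_1,\dots,i_n,j_n$ are distinct. Fix such seeds, and fix the learner's internal randomness.

Define
$$\mathrm{ct}(u)=\#\{k\le n:u_{i_k}=a_k\},$$
and call a site $(t,u)$ *hidden* if $t>\mathrm{ct}(u)$. No site in layer $0$ is hidden.

For each of the $n$ seeds,
$$\mathrm{ct}(v^+)=\mathrm{ct}(v),\qquad\mathrm{ct}(v^\circ)=\mathrm{ct}(v)+1\quad\text{if }v_i\ne a.$$
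So every difference of true labels that enters (3) involves either two hidden sites or none.

The common kernel $\mathcal K=\bigcap_k\ker L_k$ has dimension at least $2$. For $s\in\mathcal K$, let $\theta^s$ be $\theta$ with $s$ added at every hidden site. This shift changes neither the admissible labels nor the differences in (3). **All the assignments $\theta^s$ therefore produce the same $n$ loss functions.** The learner returns the same point $x$ for all of them.

Let $\mathcal H=\sum_t\omega_t\Pr_u(\mathrm{ct}(u)<t)$ be the total weight of the hidden sites. Since $\mathbb E_u\mathrm{ct}(u)=n/q$, Markov's inequality shows that at least half of each of the last $T$ layers is hidden. Thus
$$\mathcal H\ge\tfrac12e^{-2}\,Te^{-2n/(qT)}.$$

Take $s\ne s'$ and a hidden site $(t,u)$.

- If $x_t(u,\theta^s_t(u))\le1$, the site contributes its full weight to $Z$ under $\theta^s$.
- Otherwise it contributes at least its weight to $\|x^\perp\|^2$ under $\theta^{s'}$.

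By (11), $F_{\theta^s}(x)+F_{\theta^{s'}}(x)\ge\mathcal H/4$. Hence at most one $s\in\mathcal K$ has $F_{\theta^s}(x)<\mathcal H/8$.

The sets $\{\theta^s:s\in\mathcal K\}$ partition the assignments, and each has at least four elements. Therefore $F_\theta(x)\ge cTe^{-2n/(qT)}$ with overall probability at least $(3/4)^2>1/2$. Some fixed $\theta$ attains this probability, which proves (c). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 1

We prove a lower bound for each term of $\mathcal N$.

**The terms containing $\log(1/\delta)$.** Work in dimension one, and let $\mu a^2/2=2\varepsilon$. With probability $1/\kappa$, the loss is $\frac\gamma2(w-Y)^2$, where $Y$ is Gaussian with mean $\pm a$ and variance $2\nu/\mu$. Otherwise the loss is zero.

The two risks are $\frac\mu2(w\mp a)^2+\nu$. Both problems belong to the class, and no point is $\varepsilon$-optimal for both.

All $n$ losses vanish with probability at least $e^{-2n/\kappa}$. A successful learner therefore has $\delta\ge\frac12e^{-2n/\kappa}$. If $\nu>0$, the divergence between the two sample laws is $4n\varepsilon/(\kappa\nu)$, so Lemma 2 gives $\delta\ge\frac14e^{-4n\varepsilon/(\kappa\nu)}$. For $\delta\le1/8$, we conclude that
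$$n^*\ge c\kappa(1+\nu/\varepsilon)\log(1/\delta).\tag{12}$$

**Rescaling.** Apply Proposition 1 with $K\ge2$ and $q=K^2$. We will use either $W=0$, or $W=7K$ with $K=T$. In both cases $T+W\le8T$.

Given $s>0$, replace $f$ by $s[f(\cdot/\rho)+12(7K-W)]$, choosing $\rho$ so that the smoothness bound equals $\gamma$. These losses are nonnegative. There is an absolute constant $c_1$ such that the risk is $\mu$-PL whenever $KT\le c_1\kappa$. Moreover,
$$F^*=12s(7K-W),\qquad V(0)\le CsT.$$
By (c), every learner has $V(\hat w)\ge csTe^{-2n/(K^2T)}$ with probability at least $1/2$ on some member.

**The term $\kappa^{3/2}\log(2\Delta/\varepsilon)$.** Take $K=T=\lfloor\sqrt{c_1\kappa}\rfloor$, $W=7K$ and $s=\Delta/(CT)$. Then $F^*=0$ and $V(0)\le\Delta$, while the error is at least $c\Delta e^{-2n/T^3}$. If $\varepsilon/\Delta$ is below a small enough constant, this gives
$$n^*\ge c\kappa^{3/2}\log(2\Delta/\varepsilon).\tag{13}$$

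**The term $\kappa^{3/2}\sqrt{\nu/\varepsilon}$.** Take $W=0$ and $s=C_1\varepsilon/T$. Choose $C_1$ so that the error bound exceeds $\varepsilon$ whenever $n\le K^2T$. Then $V(0)\le C\varepsilon\le\Delta$.

Put $\vartheta=\nu/(84C_1\varepsilon)$. If $2\le\vartheta\le c_1\kappa$, choose
$$T=\lfloor\sqrt{c_1\kappa/\vartheta}\rfloor,\qquad K=\lfloor\vartheta T\rfloor.$$
Then $KT\le c_1\kappa$ and $F^*=84C_1\varepsilon K/T\le\nu$. Hence $n^*>K^2T\ge c\kappa^{3/2}\sqrt{\nu/\varepsilon}$.

If $\vartheta<2$, this bound follows from (13). If $\vartheta>c_1\kappa$, it follows from (12). ∎

### C.2 Proof of Theorem 2

**Lemma 5.** For any input $w$ and any $J\ge J(U)$, with probability at least $1-e^{-J/4}$ the following both hold for $\mathrm{Round}(w,U,J)$:

(i) if $V(w)\le U$, the round accepts;

(ii) if the round accepts, its output satisfies $V\le U/2$.

*Proof.* Let $w_t$ and $v_t$ be the iterates and gradient estimates, and put $e_t=v_t-\nabla F(w_t)$. The parameter choices give
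$$\zeta\le c_0\alpha,\qquad b\eta\le\sqrt{(\nu+2U)/\gamma},\qquad\gamma\eta\le\zeta/\sqrt b.$$

Call an epoch *regular* if $F\le4(\nu+2U)$ at its starting point. By (2), any epoch that takes a step from a point with $V\le2U$ is regular.

**Estimation error.** Condition on the past at the start of a regular epoch. By (2), a sample gradient there has second moment at most $8b\zeta^2$. Projection onto the ball of radius $b\zeta$ therefore creates a bias of at most $8\zeta$.

Lemma 1 applies to the centered mean of the projected gradients with $M=2\zeta$ and $v=8\zeta^2$. The later increments of $e_t$ in the epoch are martingale differences of norm at most $2\gamma\eta$. Lemma 1 applies to them with $M=2\zeta$ and $v=4\zeta^2$.

Let $E_j$ be the maximum of $\|e_t\|$ over the steps of epoch $j$ if that epoch is regular, and let $E_j=0$ otherwise. The two tail bounds give
$$\mathbb E\big[e^{E_j/(C\zeta)}\mid\text{past}\big]\le e,$$
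with $C$ independent of $c_0$. By Markov's inequality, $\sum_jE_j\le2C\zeta J$ with probability at least $1-e^{-J}$. Assume this event from now on.

**Descent.** Smoothness gives
$$V(w_{t+1})\le V(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|e_t\|+\gamma\eta^2/2.$$
Over all steps in regular epochs, the last two terms sum to at most $(4C+1)R\zeta\le200(4C+1)c_0U$. This is at most $U/4$ for small $c_0$.

By induction on $t$, whenever $V(w_s)\le U$ we have
$$V(w_t)+\eta\sum_{s\le l<t}\|\nabla F(w_l)\|\le V(w_s)+U/4\qquad\text{for all }t\ge s.\tag{14}$$
Indeed, the induction hypothesis keeps $V\le2U$, so every step involved lies in a regular epoch.

**The test.** Suppose $V(w_0)\le U$. By (14), the average gradient norm along the path is at most $5U/(4R)=\alpha/160$. By (2), a test average has expected error at most $\sqrt2\zeta$. Its expected norm is thus at most $\alpha/40$ for small $c_0$. Each vote is therefore yes with probability at least $9/10$.

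For (ii), if some iterate has $V\le U/4$, then (14) shows that the output has $V\le U/2$. Otherwise every iterate has $\|\nabla F\|^2>\alpha^2/2$. At such a point, a test average has variance at most
$$\frac{2\gamma(\nu+V)}b\le2c_0^2\alpha^2+\frac\kappa b\|\nabla F\|^2\le5c_0^2\|\nabla F\|^2.$$
A yes vote requires an error of at least $\|\nabla F\|/2$. It therefore has probability at most $20c_0^2\le1/10$.

Given the path, the votes are independent. By Hoeffding's inequality, the total failure probability is at most $e^{-J}+2e^{-0.32J}$. This is at most $e^{-J/4}$ because $J\ge24$. ∎

*Proof of Theorem 2.* For $k\le m$,
$$n_k\le C\Big(\kappa(1+\nu/U_k)+\kappa^{3/2}\sqrt{1+\nu/U_k}\Big).$$
Summing gives $Q\le C\mathcal N(\varepsilon,\delta)$, which bounds the number of examples.

Consecutive costs $n_k$ differ by a factor of at most $2$. Also $k^*>m$, each $n_k$ with $k\le k^*$ is less than $2Q$, and $\sum_{k\le k^*}n_k\le5Q$.

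Call a round *faulty* if (i) or (ii) fails. Call a stack entry $w^{(l)}$ *invalid* if $V(w^{(l)})>U_l$. The entry $w^{(0)}$ is valid. When the top of the stack is at level $k$, put
$$\Psi=\sum_{l=k}^{k^*}n_l+\sum_{l\le k:\ w^{(l)}\text{ invalid}}(n_l+n_{l-1}).$$

Consider a round at level $k$ that does not end the algorithm. If it is not faulty, it either pushes a valid entry or pops an invalid one. In both cases $\Psi$ decreases by $n_k$. If it is faulty, $\Psi$ increases by at most $2n_k$.

Let $N_{\rm all}$ be the total cost of the rounds run, and $N_{\rm f}$ the cost of the faulty ones. Initially $\Psi\le5Q$, and $\Psi$ is always nonnegative. If the algorithm aborts, then
$$18Q<N_{\rm all}\le5Q+3N_{\rm f},$$
so $N_{\rm f}\ge4Q$.

Put $\lambda=1/(24b(\varepsilon))$, so that $\lambda n_k\le J_k/8$. By Lemma 5, a round at level $k$ satisfies
$$\mathbb E\big[e^{\lambda n_k\mathbf 1\{\text{faulty}\}}\mid\text{past}\big]\le1+e^{-J_k/4}\lambda n_ke^{\lambda n_k}\le1+e^{-3}\lambda n_k\le e^{\lambda n_k/20}.$$
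Thus $\exp(\lambda N_{\rm f}-\lambda N_{\rm all}/20)$ is a supermartingale over the rounds. Since $N_{\rm all}\le20Q$, the algorithm aborts with probability at most $e^{-3\lambda Q}\le\delta/2$.

At most $20$ rounds are run at level $k^*$. Each is faulty with probability at most $e^{-Q/(12b(\varepsilon))}\le\delta/40$. If none is faulty and the algorithm does not abort, (ii) gives $V(\hat w)\le\varepsilon$. ∎

### C.3 Proof of Theorem 3

For the upper bound, take
$$\varepsilon=C'\Big(\frac{\kappa\nu\log(1/\delta)}n+\frac{\kappa^3\nu}{n^2}+\Delta e^{-n/(C'\kappa^{3/2})}\Big).$$
If $\varepsilon\ge\Delta$, return $0$, which has excess risk at most $\Delta$. Otherwise, when $C'$ and $n/n_{\rm crit}$ are large enough, Theorem 2 uses at most $n$ examples.

For the first lower bound, take $\varepsilon=c'\mathcal R_n(1/c')$ with $c'$ small. One of the three summands in $\mathcal R_n(1/c')$ is at least $\varepsilon/(3c')$. The corresponding term in Theorem 1 then gives $n^*(\varepsilon,\delta)>n$. The last assertion is Theorem 1 with $\varepsilon=c\Delta$. ∎

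## D Proofs of Section 4

*Proof of Corollary 1.* Take any member of the family used for (13), and any $n$ seeds. Choose a nonzero $s\in\bigcap_k\ker L_k$. Let $x$ equal $2$ at the label $\theta_t(u)+s$ of every site, and $0$ elsewhere.

Under each of the $n$ seeds, exactly these labels fire. Hence $G_t=-2$ and $\tau=\infty$, so all $n$ losses vanish at $x$. On the other hand, (11) gives $F(x)\ge Z=\sum_t\omega_t\ge T/e$. After rescaling, this is at least $c\Delta$. ∎

*Proof of Theorem 4.* Apply Proposition 1 with
$$K=1,\qquad W=0,\qquad T=\lfloor c_2\kappa\rfloor,\qquad q=\lfloor c_3\sigma^2/(\mu\varepsilon)\rfloor.$$
Replace $f$ by $sf(\cdot/\rho)$, where $s=C_1\varepsilon/T$ as in Section C.1. Choose $\rho$ so that the smoothness bound for $F$ equals $\gamma$.

For small $c_2$, part (b) shows that the risk is $\mu$-PL, and $V(0)\le C\varepsilon\le\Delta$. By part (a),
$$\|\nabla f-\nabla F\|^2\le Cs\gamma(T+q)\le C(\gamma\varepsilon+\mu\varepsilon q).$$
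Choose $c_3$ small, and then choose the constant in the hypothesis on $\varepsilon$ small. The right side is then at most $\sigma^2$, and $q\ge2$.

By part (c), a learner with $n\le qT$ examples has error greater than $\varepsilon$ with probability at least $1/2$ on some member. Finally, $qT\ge c\gamma\sigma^2/(\mu^2\varepsilon)$. ∎
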